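# The Worst-Case Sketch Size for Sparse Signal Recovery Is Exponential in the Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how far an under-determined system can be compressed by linear sketching. Suppose that an $m\times n$ matrix $A$ allows stable $\ell_1$ recovery of all $s$-sparse signals, with null space constant $\rho<1$. We ask how many rows a sketch $SA$ must keep to recover all $k$-sparse signals, where $k\le s$ and $S$ may depend arbitrarily on $A$. Under the restricted isometry property, $O(k\log n)$ rows suffice. We show that the worst-case size is instead $\min\{m,\ km/s+e^{\mathcal I(\rho)k}\}$, where $\mathcal I(\rho)$ is the capacity of the binary symmetric channel with correlation $\rho$. For $n\ge ms$ and $m\ge Cs\log n$, the upper and lower bounds match up to a factor $O(\log n)$ and an arbitrarily small change in the exponent. In particular, some matrices recover $\Omega(m/\log m)$-sparse signals, but lose even $O(\log m)$-sparse recovery under every sketch that saves one percent of the rows. An explicit example with $s$ proportional to $n$ is also given. The lower bounds apply to sketched ISTA with any learned parameters, whereas periodic unsketched updates restore the guarantee of $A$.

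## I. Introduction

Sparse recovery problems in imaging and wireless access are often so large that multiplication by the observation matrix $A\in\mathbb R^{m\times n}$ is the main cost of a solver. The matrix may be fixed by hardware and designed for a peak sparsity $s$, while the signals met in operation have a much smaller sparsity $k$. It is then natural to replace $y=Ax$ by $Sy=SAx$, where the sketching matrix $S$ has $l\ll m$ rows.

Tokumura, Nakai-Kasai, and Wadayama [1] applied this idea to ISTA (Iterative Shrinkage-Thresholding Algorithm). They observed that the sketching theory of least squares does not cover the case $m<n$. Their PSISTA (Periodic Sketched ISTA) therefore makes one unsketched update in each period, and its parameters are trained by deep unfolding. Their analysis assumes the RIP (Restricted Isometry Property) for both $A$ and $SA$. This leaves a basic question:

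> If we know only that $A$ works for $\ell_1$ recovery, how many rows must its best sketch keep?

Existing results suggest the answer $O(k\log n)$. A Gaussian sketch of this size preserves the RIP [2] and restricted eigenvalue conditions [3], [4]. Related guarantees hold for sketched convex programs [5]. Closest to our question, Casazza, Chen, and Lynch [6] proved that subgaussian maps preserve the NSP (Null Space Property), which is the exact condition for $\ell_1$ recovery. All these bounds depend on a restricted condition number of $A$. Row selection under a verifiable sufficient condition was studied in [7].

On the negative side, the only lower bound known to us is $\Omega(k\log(n/k))$, which holds for every matrix [8]. Cahill, Chen, and Wang [9] constructed NSP matrices whose kernel is not the kernel of an RIP matrix. That result does not exclude a small sketch.

In this paper, we show that the answer is exponential in $k$. Our contributions are the following.

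- We construct, for every NSP matrix, a sketch whose size is independent of all condition numbers.
- We prove a lower bound for all sketching matrices, with the same exponential rate.
- We give a matrix from which almost no rows can be saved, and an explicit hard matrix with $s$ proportional to $n$.
- We deduce a separation between purely sketched and periodically sketched iterations.

Section II collects the tools, and Section III presents the sketch. Section IV states the theorems and their consequences. Section V evaluates the exponent, and Section VI concludes. The theorems are proved in the Appendix.

## II. Preliminaries

Logarithms are natural. We write $v_K$ for the restriction of $v$ to $K\subset[n]$, and $\operatorname{row}(M)$ for the row space of $M$. The best $k$-term error is $\sigma_k(x)=\min_{|K|\le k}\|x_{K^c}\|_1$. Observations are noiseless.

### A. Null Space Property

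A matrix $M$ has $\mathrm{NSP}(k,\gamma)$ if
$$\|v_K\|_1\le\gamma\|v_{K^c}\|_1\qquad\text{for all } v\in\ker M,\ |K|\le k. \tag{1}$$
For $\gamma\le1$, the bound $\|v_K\|_1\le(\gamma/2)\|v\|_1$ is sufficient for (1).

Basis pursuit minimizes $\|x'\|_1$ subject to $Mx'=Mx$. It recovers every $k$-sparse $x$ if and only if (1) holds for some $\gamma<1$ [11, Ch. 4].

Larger values of $\gamma$ govern arbitrary decoders [10]. Suppose that a map $\Phi$ satisfies
$$\|\Phi(Mx)-x\|_1\le D\,\sigma_k(x)\qquad\text{for all }x. \tag{2}$$
Then $\Phi(0)=0$, and taking $x\in\ker M$ shows that $M$ has $\mathrm{NSP}(k,D-1)$.

We use the standard dual form of (1).

**Lemma 1.** *Let $M$ have $\mathrm{NSP}(k,\gamma)$. For every $|K|\le k$ and $z\in\{\pm1\}^K$, there is a certificate $u\in\operatorname{row}(M)$ with $u_K=z$ and $\|u_{K^c}\|_\infty\le\gamma$.*

*Proof.* By (1), the functional $v_{K^c}\mapsto-\langle z,v_K\rangle$, for $v\in\ker M$, is well defined and has norm at most $\gamma$ with respect to $\ell_1$. Let $u_{K^c}$ be a Hahn–Banach extension, and put $u_K=z$. Then $u\perp\ker M$. ∎

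### B. Sketched ISTA and PSISTA

Let $\mathcal S_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$, applied entrywise. The algorithms of [1] have the form
$$x^{(t+1)}=\mathcal S_{\lambda_t}\big(x^{(t)}-\eta_tA_t^{\mathrm T}(A_tx^{(t)}-y_t)\big),\qquad x^{(1)}=0. \tag{3}$$
Sketched ISTA always uses $(A_t,y_t)=(SA,Sy)$. PSISTA with period $P$ uses $(A,y)$ instead whenever $P$ divides $t-1$.

### C. Ellipsoids and Gaussian Sketches

Define the compact convex set
$$\mathcal Q(A)=\{Q\succeq0:\ \operatorname{range}Q\subset\operatorname{row}(A),\ Q_{ii}\le1\text{ for all }i\}.$$
For $Q\succeq0$, put
$$N_Q(u)=\sup_v\{2\langle u,v\rangle-v^{\mathrm T}Qv\}.$$
This equals $u^{\mathrm T}Q^+u$ on the range of $Q$, and is infinite elsewhere. It is jointly convex and lower semicontinuous in $(u,Q)$. Whenever the right-hand sides are finite,
$$\langle u,v\rangle^2\le N_Q(u)\,v^{\mathrm T}Qv,\qquad N_{(Q+Q')/2}(u+u')\le2N_Q(u)+2N_{Q'}(u'). \tag{4}$$

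**Lemma 2.** *If $A$ has $m$ rows, there is $Q_0\in\mathcal Q(A)$ such that $N_{Q_0}(u)\le m\|u\|_\infty^2$ for all $u\in\operatorname{row}(A)$.*

*Proof.* John's theorem [12] gives a centered ellipsoid $E$ with
$$E\subset\operatorname{row}(A)\cap[-1,1]^n\subset\sqrt m\,E.$$
Write $E=\{N_{Q_0}\le1\}$. Then $(Q_0)_{ii}=\max_{u\in E}u_i^2\le1$. ∎

The next lemma is [3, Theorem 1], restricted to kernel vectors.

**Lemma 3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $n\ge2$, let $Q\succeq0$ have diagonal entries at most $1$, and let $X\in\mathbb R^{l\times n}$ have independent $\mathcal N(0,Q)$ rows. With probability at least $1-e^{-c_0l}$,*
$$v^{\mathrm T}Qv\le C_0\frac{\log n}{l}\|v\|_1^2\qquad\text{for all }v\in\ker X.$$

## III. Proposed Method

### A. Preconditioned Gaussian Sketch

A *signed set* is a pair $a=(K,z)$ with $|K|=k$ and $z\in\{\pm1\}^K$. Its certificates with constant $\beta$ form the set
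$$\mathcal U_\beta(a)=\{u\in\operatorname{row}(A):\ u_K=z,\ \|u_{K^c}\|_\infty\le\beta\}.$$
We look for one ellipsoid in which every signed set has a short certificate:
$$\Lambda(A,k,\beta)=\min_{Q\in\mathcal Q(A)}\ \max_a\ \min_{u\in\mathcal U_\beta(a)}N_Q(u). \tag{5}$$

**Algorithm 1** (input: $A,k,\beta,l$)

1. Find a minimizer $Q$ of (5).
2. Set $B=((A^+)^{\mathrm T}QA^+)^{1/2}$, so that $(BA)^{\mathrm T}BA=Q$.
3. Draw a standard Gaussian matrix $G\in\mathbb R^{l\times m}$ and return $S=GB$.

### B. Choice of Sketch Size

For each individual matrix, this sketch is optimal up to a logarithmic factor and a small loss in the null space constant.

**Proposition 1.** *Let $0<\beta<\gamma$.*

*(a) If $l\ge C_0\big(\frac{1+\gamma}{\gamma-\beta}\big)^2\Lambda(A,k,\beta)\log n$, then $SA$ has $\mathrm{NSP}(k,\gamma)$ with probability at least $1-e^{-c_0l}$.*

*(b) If some sketch $S'A$ with $l'$ rows has $\mathrm{NSP}(k,\beta)$, then $\Lambda(A,k,\beta)\le\max\{1,\beta^2\}\,l'$.*

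*Proof.* (a) The rows of $SA$ are independent $\mathcal N(0,Q)$ vectors. Assume the event of Lemma 3, and take $v\in\ker SA$ and $|K|=k$. Let $z$ be a sign vector of $v_K$, and let $u$ be the best certificate of $(K,z)$. By (4),
$$\|v_K\|_1-\beta\|v_{K^c}\|_1\le\langle u,v\rangle\le\frac{\gamma-\beta}{1+\gamma}\|v\|_1 .$$
Rearranging gives (1).

(b) Apply Lemmas 1 and 2 to $S'A$, whose row space lies in $\operatorname{row}(A)$. ∎

### C. Computational Complexity

The condition $N_Q(u)\le\Lambda$ is equivalent to $\begin{pmatrix}Q&u\\u^{\mathrm T}&\Lambda\end{pmatrix}\succeq0$. Hence (5) is a semidefinite program of size $n^{O(k)}$. It is solved once for each $A$, after which a sketched update costs $O(ln)$ operations. We do not claim that the design step is efficient for growing $k$.

## IV. Sketch Size Analysis

**Definition 1.** Let $l^*(A,k,\gamma)$ be the least number of rows of a matrix $S$ for which $SA$ has $\mathrm{NSP}(k,\gamma)$. For $0<r<1$, let
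$$\mathcal I(r)=\frac{1+r}{2}\log(1+r)+\frac{1-r}{2}\log(1-r).$$

**Assumption 1.** The constants satisfy $0<\rho<1$ and $\gamma>\rho$.

**Assumption 2.** The dimensions satisfy $1\le k\le s\le m<n$.

The quantity $l^*$ depends only on $\ker A$. Its lower bounds therefore hold under every left preconditioning, and cover Gaussian sketches, Count Sketch, and learned sketches alike.

Our main theorem determines the worst case of $l^*$.

**Theorem 1.** *Under Assumptions 1 and 2, put $\mathcal I=\mathcal I(\rho/\gamma)$ and fix $0<\varepsilon<\mathcal I$. There are $c,C>0$, depending only on $\rho,\gamma,\varepsilon$, such that the following hold.*

*(a) Every $A\in\mathbb R^{m\times n}$ with $\mathrm{NSP}(s,\rho)$ satisfies*
$$l^*(A,k,\gamma)\le\min\Big\{m,\ C\Big(\frac{km}{s}+e^{(\mathcal I+\varepsilon)k}\Big)\log n\Big\}.$$

*(b) If $m\ge Cs\log n$ and $n\ge ms$, then some $A\in\mathbb R^{m\times n}$ with $\mathrm{NSP}(s,\rho)$ satisfies*
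$$l^*(A,k,\gamma)\ge c\min\Big\{m,\ \frac{km}{s}+e^{(\mathcal I-\varepsilon)k}\Big\}.$$

For basis pursuit, the required fraction of rows can be arbitrarily close to one.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there are $\rho<1$ and $c>0$ with the following property. For arbitrarily large $m$, there is an $m\times n$ matrix $A$ with $n\le m^2$ that has $\mathrm{NSP}(s,\rho)$ for some $s\ge cm/\log m$, and*
$$l^*(A,\lceil16\log m\rceil,1)\ge(1-\varepsilon)m.$$

The experiments of [1] take $s$, $m$, and $n$ proportional. Hard matrices exist in that regime as well.

**Theorem 3.** *Under Assumption 1, fix an integer $d\ge2$. There is $c=c(\rho,\gamma,d)>0$ such that the following holds for all large $k$ of the form $2^\nu-1$. With $m=(k+1)^d$, an explicit $m\times(m+k)$ matrix $A$ has $\mathrm{NSP}(\lfloor\rho^2m/48\rfloor,\rho)$ and satisfies $l^*(A,k,\gamma)\ge cm$.*

The theorems have three consequences.

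**Corollary 1.** *Fix $\rho\in(0,1)$ and $\kappa>0$. Let $n=m^2$, $s=\lfloor m/\log^2m\rfloor$, and $k=\lceil\kappa\log m\rceil$. Over matrices with $\mathrm{NSP}(s,\rho)$, the worst-case sketch size for $k$-sparse basis pursuit is*
$$m^{\min\{1,\ \kappa\mathcal I(\rho)\}+o(1)}.$$
*It is $\Theta(m)$ when $\kappa>1/\mathcal I(\rho)$.*

*Proof.* The required size lies between $l^*(A,k,1)$ and $l^*(A,k,\gamma)$ for every $\gamma\in(\rho,1)$. For each fixed $\varepsilon$, the conditions of Theorem 1(b) hold for large $m$. Also $km/s=O(\log^3m)$. Apply Theorem 1, then let $\varepsilon\to0$ and $\gamma\to1$. For the last claim, fix $\varepsilon$ with $\kappa(\mathcal I(\rho)-\varepsilon)\ge1$. ∎

**Corollary 2.** *Let $D\ge2$, and let $A$ be the matrix of Theorem 1(b) or Theorem 3 for $\gamma=D-1$. Let $S$ have fewer rows than the corresponding lower bound. Then no decoder satisfies (2) with $M=SA$. Moreover, there is a signal $x$ on which every iterate of sketched ISTA has $\ell_1$ error greater than $D\sigma_k(x)$, whatever step sizes and thresholds are learned.*

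*Proof.* The matrix $SA$ fails $\mathrm{NSP}(k,D-1)$, which excludes (2). It also gives $x\in\ker SA$ with $\|x\|_1>D\sigma_k(x)$. For this signal $Sy=0$, so all iterates of sketched ISTA vanish. ∎

**Corollary 3.** *Let $A$ have $\mathrm{NSP}(s,\rho)$ with $\rho<1$, and let $S$ and $P$ be arbitrary. Run PSISTA on $y=Ax$ for $J$ periods, with threshold $\lambda=J^{-1/2}$ and a fixed step size $0<\eta\le1/(2\max\{\|A\|^2,\|SA\|^2\})$. Let $\bar x$ be the average of the iterates at the beginnings of the periods. Then*
$$\|\bar x-x\|_1\le\frac{2(1+\rho)}{1-\rho}\,\sigma_s(x)+O(J^{-1/2}),$$
*where the implied constant does not depend on $J$.*

*Proof.* We use the usual proximal gradient estimate. Put $e_t=x^{(t)}-x$ and $d_t=e_{t+1}-e_t$. By (3), the vector $-d_t-\eta A_t^{\mathrm T}A_te_t$ is a subgradient of $\lambda\|\cdot\|_1$ at $x^{(t+1)}$. Pair it with $e_{t+1}$ and use $\eta\|A_td_t\|_2^2\le\|d_t\|_2^2/2$ to obtain
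$$2\lambda\big(\|x^{(t+1)}\|_1-\|x\|_1\big)+\eta\|A_te_t\|_2^2+\tfrac12\|d_t\|_2^2\le\|e_t\|_2^2-\|e_{t+1}\|_2^2. \tag{6}$$

Put $c_\rho=(1-\rho)/(1+\rho)$. There is a constant $C_A$ such that, for all $e$,
$$c_\rho\|e\|_1\le\|x+e\|_1-\|x\|_1+2\sigma_s(x)+C_A\|Ae\|_2. \tag{7}$$
For $e\in\ker A$, this follows from (1) and the triangle inequality. It extends to all $e$ because the distance from $e$ to $\ker A$ is $O(\|Ae\|_2)$.

In a period beginning at $t_0$, we have $A_{t_0}=A$ and $\|x^{(t+1)}\|_1\ge\|x^{(t_0)}\|_1-\sqrt n\sum_{t'}\|d_{t'}\|_2$, where $t'$ runs over the period. Sum (6) over the period and apply (7) to $e_{t_0}$. The quadratic terms absorb the terms linear in $\|Ae_{t_0}\|_2$ and $\|d_t\|_2$ at a cost $O(\lambda^2)$. Thus
$$2\lambda P\big(c_\rho\|e_{t_0}\|_1-2\sigma_s(x)\big)\le\|e_{t_0}\|_2^2-\|e_{t_0+P}\|_2^2+O(\lambda^2).$$
Sum over the periods, divide by $2\lambda PJ$, and use convexity of the norm. ∎

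## V. Numerical Examples

Table I evaluates the formulas of Section IV for basis pursuit. No simulation is involved.

**Table I.** Growth factor per additional nonzero entry, and the threshold of Corollary 1.

| $\rho$ | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|
| $e^{\mathcal I(\rho)}$ | 1.032 | 1.140 | 1.372 | 1.640 | 2 |
| $1/\mathcal I(\rho)$ | 31.7 | 7.64 | 3.16 | 2.02 | 1.44 |

For example, take $\rho=1/2$ and large $m$ in Corollary 1. At $k=\lceil7\log m\rceil$, every matrix has a sketch with at most $m^{0.92}$ rows. At $k=\lceil8\log m\rceil$, some matrices need $\Omega(m)$ rows. These are worst-case statements, and they do not conflict with the Gaussian experiments of [1].

## VI. Conclusions

Successful $\ell_1$ recovery from $A$ does not imply that a small sketch exists. The worst-case size consists of a proportional term $km/s$ and an exponential term with rate $\mathcal I(\rho/\gamma)$. Hence the dependence on $A$ in earlier sketching guarantees cannot be removed, and unsketched updates provide something that parameter learning cannot replace.

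Three points remain open. One is the factor $\log n$ between our bounds. Another is the exact size for $n<ms$, where Theorem 3 rules out a bound polynomial in $k$, $m/s$, and $\log n$. The third is an efficient method for solving (5) approximately.

## Appendix

### A. Proof of Theorem 1(a)

The choice $S=I_m$ gives $l^*\le m$. For the other bound, choose $r\in(\rho/\gamma,1)$ with $\mathcal I(r)\le\mathcal I+\varepsilon/2$. Then choose $0<\delta<r/2$ so small that
$$\beta:=\frac{\rho+\delta}{r-2\delta}<\gamma.$$
By Proposition 1(a), it suffices to prove
$$\Lambda(A,k,\beta)\le C\big(km/s+e^{(\mathcal I+\varepsilon)k}\big). \tag{8}$$
Lemmas 1 and 2 give $\Lambda\le m$, so we may assume $k\le s/4$.

We pass a signed set through a noisy channel, draw about $s/k$ further sets from the posterior, and take one certificate for all of them. Averaging this certificate makes it short. The channel exponent is familiar from random access codes [13], and posterior resampling is used in a related way for the spread lemma in [14].

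**Step 1: Reduction to an average.** Let $Q_0$ be given by Lemma 2. For $Q_1\in\mathcal Q(A)$, define
$$F_a(Q_1)=\min_{u\in\mathcal U_\beta(a)}N_{(Q_0+Q_1)/2}(u).$$
The set $\mathcal U_\beta(a)$ is nonempty, compact, and convex, and $Q_0$ is positive definite on $\operatorname{row}(A)$. Hence $F_a$ is continuous and convex. The minimax theorem [15] gives
$$\Lambda(A,k,\beta)\le\min_{Q_1}\max_aF_a(Q_1)=\max_\mu\min_{Q_1}\sum_a\mu(a)F_a(Q_1), \tag{9}$$
where $\mu$ ranges over distributions on signed sets. Fix such a $\mu$.

**Step 2: The channel.** Let $\mathbb E_0$ denote expectation over uniform $\xi\in\{\pm1\}^n$. Put $b=(1+r)/(1-r)$. For $a=(K,z)$, define the density
$$g_a(\xi)=\prod_{i\in K}(1+rz_i\xi_i).$$
Under this density, $\log g_a$ is a sum of $k$ independent variables, each with mean $\mathcal I(r)$ and range of length $\log b$. Let
$$R=\exp\big(k(\mathcal I(r)+\varepsilon/2)+C'\big).$$
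Hoeffding's inequality bounds the probability of $g_a>R$ by
$$\exp\Big(-\frac{2(k\varepsilon/2+C')^2}{k\log^2b}\Big)\le\exp\Big(-\frac{4\varepsilon C'}{\log^2b}\Big).$$
Choose the constant $C'$ so that this is at most $\delta$.

Set $p_a=\min\{g_a,R\}/Z$, where $Z=\mathbb E_0\min\{g_a,R\}\in[1-\delta,1]$. This density has three properties.

1. It depends only on $\xi_K$, and $0<p_a\le2R$.
2. Flipping one coordinate changes it by a factor of at most $b$.
3. For $i\in K$, we have $\mathbb E_0[p_a\xi_i]=r'z_i$, where $r'\ge r-2\delta$ does not depend on $a$ or $i$.

The third property follows from symmetry and $\mathbb E_0|p_a-g_a|\le2(1-Z)\le2\delta$.

**Step 3: A common certificate.** Put $\tau=2b^2k/s$ and $q=\lceil\delta/\tau\rceil$. Then
$$(q-1)\tau<\delta,\qquad qk\le s/2,\qquad \frac1q\le\frac{2b^2k}{\delta s}. \tag{10}$$

Draw $a_1\sim\mu$, and then draw $\xi$ with density $p_{a_1}$. Draw $a_2,\dots,a_q$ independently from the posterior law of $a_1$ given $\xi$. Thus the signed sets $a_j=(K_j,z^j)$, $1\le j\le q$, are i.i.d. given $\xi$.

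Let $\pi_i(\xi)=\Pr(i\in K_1\mid\xi)$, and let $\xi^i$ be $\xi$ with its $i$th coordinate flipped. Define the set of frequent coordinates
$$T(\xi)=\{i:\ \max\{\pi_i(\xi),\pi_i(\xi^i)\}\ge\tau\}.$$
Bayes' rule and property 2 give $\pi_i(\xi^i)\le b^2\pi_i(\xi)$. Since $\sum_i\pi_i(\xi)=k$, we obtain $|T(\xi)|\le b^2k/\tau=s/2$.

The set $\Omega=T(\xi)\cup K_1\cup\dots\cup K_q$ therefore has at most $s$ elements. By Lemma 1, choose $U\in\operatorname{row}(A)$, as a function of $(\Omega,\xi)$, such that
$$U_\Omega=\xi_\Omega,\qquad\|U_{\Omega^c}\|_\infty\le\rho.$$
For $a$ in the support of $\mu$, put $u_a=\mathbb E[U\mid a_1=a]/r'$.

**Step 4: The average is a certificate.** Condition on $a_1=a=(K,z)$. For $i\in K$, we have $U_i=\xi_i$, so property 3 gives $(u_a)_i=z_i$.

Now let $i\notin K$. Flipping $\xi_i$ preserves both the conditional law of $\xi$ and the event $i\in T(\xi)$. On that event $U_i=\xi_i$. Hence
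$$\mathbb E\big[U_i\mathbf 1\{i\in T(\xi)\}\mid a_1=a\big]=0.$$
For any $\xi$ with $i\notin T(\xi)$, the conditional probability that $i\in K_2\cup\dots\cup K_q$ is at most $(q-1)\tau<\delta$. Outside that event, $|U_i|\le\rho$. Since $|U_i|\le1$ always, we get $|(u_a)_i|\le(\rho+\delta)/r'\le\beta$. Thus $u_a\in\mathcal U_\beta(a)$.

**Step 5: The certificate is short.** Put
$$\bar U(\xi)=\mathbb E[U\mid\xi],\qquad\Delta_j=\mathbb E[U\mid\xi,a_j]-\bar U(\xi).$$
Then
$$r'u_a=\mathbb E[\Delta_1\mid a_1=a]+\mathbb E_0[p_a\bar U]. \tag{11}$$

Give $\operatorname{row}(A)$ the Euclidean structure with squared norm $N_{Q_0}$. Given $\xi$, the spaces of mean-zero functions of the individual $a_j$ are mutually orthogonal, and $\Delta_j$ is the projection of $U$ onto the $j$th of them. Bessel's inequality and Lemma 2 give
$$\sum_{j=1}^q\mathbb E\,N_{Q_0}(\Delta_j)\le\mathbb E\,N_{Q_0}(U)\le m.$$
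The terms on the left are equal, because $U$ is symmetric in $a_1,\dots,a_q$. Jensen's inequality now yields
$$\sum_a\mu(a)\,N_{Q_0}\big(\mathbb E[\Delta_1\mid a_1=a]\big)\le m/q. \tag{12}$$

For the second term of (11), take $Q_1=\mathbb E_0[\bar U\bar U^{\mathrm T}]$. This matrix lies in $\mathcal Q(A)$, since $\|\bar U\|_\infty\le1$. For every $v$,
$$\mathbb E_0\big[2p_a\langle\bar U,v\rangle-\langle\bar U,v\rangle^2\big]\le\mathbb E_0p_a^2\le2R.$$
Hence $N_{Q_1}(\mathbb E_0[p_a\bar U])\le2R$. Combining this with (4), (11), and (12) gives
$$\sum_a\mu(a)F_a(Q_1)\le\frac{2}{(r-2\delta)^2}\Big(\frac mq+2R\Big).$$
By (9) and (10), this proves (8). ∎

### B. Hard Matrices

The first construction gives the proportional term. It uses Kashin's theorem [12]: there is an absolute constant $c_K\in(0,1]$ such that, for every $M$, some orthogonal $M\times M$ matrix $O$ satisfies
$$\|w\|_1+\|Ow\|_1\ge c_K\sqrt M\|w\|_2\qquad\text{for all }w.$$

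**Lemma 4.** *Put $c_1=c_K\rho/4$. If $M\ge s/c_1^2$, there is an $M\times2M$ matrix $A$ with $\mathrm{NSP}(s,\rho)$ such that $l^*(A,k,\gamma)\ge c_1^2kM/(\gamma^2s)$ for all $k\le s$.*

*Proof.* Put $\omega=c_1\sqrt{M/s}\ge1$ and $A=[\,I_M\ \ \omega O\,]$. A kernel vector $v=(-\omega Ow,w)$ satisfies $\|v\|_2\le\sqrt2\omega\|w\|_2$ and $\|v\|_1\ge c_K\sqrt M\|w\|_2$. For $|T|\le s$, it follows that
$$\|v_T\|_1\le\sqrt s\|v\|_2\le(\rho/2)\|v\|_1.$$

Suppose that $S$ has $l$ rows and $SA$ has $\mathrm{NSP}(k,\gamma)$. Let $\Pi$ be the orthogonal projection onto $\operatorname{row}(S)$. Averaging over supports and signs gives $z\in\{0,\pm1\}^M$ with $k$ nonzero entries and $\|\Pi z\|_2^2\le kl/M$.

The vector $v=(z,-O^{\mathrm T}\Pi z/\omega)$ satisfies $SAv=S(z-\Pi z)=0$. Hence $k\le\gamma\sqrt{kl}/\omega$, which is the claim. ∎

The second construction gives the exponential term. Its first $k$ columns have $N$ distinguished sign patterns, and the sketch must retain part of a separate direction for each. The auxiliary block that annihilates constant vectors adapts a device from [9].

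**Lemma 5.** *Let $N$ be a power of two, $0<\theta<1$, and $W>0$. Suppose that $z_1,\dots,z_N\in\{\pm1\}^k$ satisfy*
$$\sum_{j=1}^N\big|\mathcal S_\theta(\langle z,z_j\rangle/k)\big|\le W\qquad\text{for all }z\in\{\pm1\}^k. \tag{13}$$
*Let $\gamma\theta<\rho_0<\rho<1$. There is $C_1=C_1(\rho,\rho_0)\ge1$ with the following property. For every $s\ge k$, some matrix $A$ with $n_0\le C_1Ns$ columns, and between $N$ and $N+C_1s\log n_0$ rows, has $\mathrm{NSP}(s,\rho)$ and*
$$l^*(A,k,\gamma)\ge N\Big(\frac{\rho_0/\gamma-\theta}{W}\Big)^2. \tag{14}$$

*Proof.* **Construction.** Put $\delta=(\rho-\rho_0)/(1+\rho)$ and $q=\lceil2s/\delta\rceil$. Let $h_1,\dots,h_N\in\{\pm1\}^N$ be the columns of a Hadamard matrix, and let $e_1,\dots,e_N$ be the standard basis. In $\mathbb R^k\times\mathbb R^N$, define
$$f_j=\frac{\rho_0}{\theta}\Big(\frac{z_j}{k},-e_j\Big),\qquad f_{N+j}=\frac{\rho_0}{W}(0,h_j),\qquad j\in[N].$$
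Let $F$ have $2N$ groups of columns, where group $j$ consists of $q$ copies of $f_j$.

Let $\Pi_0$ be the projection on $\mathbb R^{2Nq}$ that averages within each group. Apply Lemma 3 with $Q=I-\Pi_0$. This gives a matrix $X$ with $\lceil4C_0s\log(2Nq)/\delta^2\rceil$ rows such that $X\Pi_0=0$ and
$$\|(I-\Pi_0)v''\|_2\le\frac{\delta}{2\sqrt s}\|v''\|_1\qquad\text{for all }v''\in\ker X.$$
Since $\|\Pi_0v''\|_\infty\le\|v''\|_1/q$, it follows that
$$\|v''_T\|_1\le\delta\|v''\|_1\qquad\text{for all }v''\in\ker X,\ |T|\le s. \tag{15}$$
Define
$$A=\begin{pmatrix}E&F\\0&X\end{pmatrix},\qquad E=\begin{pmatrix}I_k\\0\end{pmatrix}\in\mathbb R^{(k+N)\times k}.$$
Its dimensions are as stated.

**Null space property.** Let $v=(v',v'')\in\ker A$. Let $z\in\{\pm1\}^k$ be a sign vector of $v'$, and put $w_j=\mathcal S_\theta(\langle z,z_j\rangle/k)$.

We have $|\langle(z,w),f_j\rangle|\le\rho_0$ for every $j\le2N$. For $j\le N$, this follows from $|t-\mathcal S_\theta(t)|\le\theta$. For $j>N$, it follows from (13). Pairing $Ev'+Fv''=0$ with $(z,w)$ therefore gives $\|v'\|_1\le\rho_0\|v''\|_1$. By (15), every $|T|\le s$ satisfies
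$$\|v_T\|_1\le(\rho_0+\delta)\|v''\|_1\le\frac{\rho_0+\delta}{1-\delta}\|v_{T^c}\|_1=\rho\|v_{T^c}\|_1.$$

**Lower bound.** Suppose that $S$ has $l$ rows and $SA$ has $\mathrm{NSP}(k,\gamma)$. Let $S_2$ be the block of $S$ acting on the factor $\mathbb R^N$, and let $\Pi$ be the orthogonal projection onto $\operatorname{row}(S_2)$. Since $\operatorname{tr}\Pi\le l$, some $j$ has $\|\Pi e_j\|_2^2\le l/N$. Expand $\Pi e_j=\sum_i\alpha_ih_i$. Orthogonality gives
$$\|\alpha\|_1\le\sqrt N\|\alpha\|_2=\|\Pi e_j\|_2\le\sqrt{l/N}.$$

Take $v'=z_j/k$, and let $v''$ be constant within each group. Give it total weight $-\theta/\rho_0$ on group $j$, total weight $-W\alpha_i/\rho_0$ on group $N+i$ for each $i$, and zero elsewhere. Then $Xv''=0$ and
$$Ev'+Fv''=(0,\ e_j-\Pi e_j).$$
Thus $SAv=0$. Applying (1) to the first $k$ coordinates gives
$$1\le\frac{\gamma}{\rho_0}\Big(\theta+W\sqrt{l/N}\Big),$$
which proves (14). ∎

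The sign patterns come from standard random coding arguments. Part (a) below is the list decoding bound [16].

**Lemma 6.** *Vectors satisfying (13) exist in each of the following cases.*

*(a) $N\le e^{(\mathcal I(\theta)-\varepsilon')k}$ and $W=\max\{4,\lceil1/\varepsilon'\rceil\}$, where $\varepsilon'>0$.*

*(b) $N\le e^{k/16}$, $\theta=3/4$, and $W=1/4$.*

*Proof.* Draw the $z_j$ independently and uniformly.

(a) For fixed $z$, the Chernoff bound gives $\Pr(|\langle z,z_j\rangle|>\theta k)\le2e^{-k\mathcal I(\theta)}$. The probability that some $z$ has at least $W$ such indices $j$ is at most
$$2^k\,\frac{2^W}{W!}\,e^{-\varepsilon'kW}<1.$$
Only these indices contribute to (13), and each contributes at most $1$.

(b) By Hoeffding's inequality, the probability that some pair $i\ne j$ has $|\langle z_i,z_j\rangle|>k/2$ is less than $N^2e^{-k/8}\le1$. Choose the vectors so that no such pair exists. By the triangle inequality for Hamming distance, each $z$ then has $|\langle z,z_j\rangle|>3k/4$ for at most one $j$. That index contributes at most $1/4$. ∎

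### C. Proofs of Theorem 1(b) and Theorem 2

*Proof of Theorem 1(b).* Choose $\theta\in(0,\rho/\gamma)$ with $\mathcal I(\theta)\ge\mathcal I-\varepsilon/2$, and choose $\rho_0\in(\gamma\theta,\rho)$. Let $N$ be the largest power of two not exceeding
$$\min\{e^{(\mathcal I-\varepsilon)k},\ m/(6C_1)\}.$$
This minimum is at least $1$ when $C$ is large. For large $C$, we can form a block diagonal matrix $A$ from the following three blocks.

1. The first comes from Lemmas 5 and 6(a), with $\varepsilon'=\varepsilon/2$. It has at most $m/3$ rows and at most $ms/6\le n/6$ columns.
2. The second comes from Lemma 4, with $M=\lfloor m/4\rfloor$. It has at most $n/2$ columns.
3. The third is Gaussian and takes all remaining rows and columns. It has at least $m/3$ rows. By Lemma 3 with $Q=I$, some realization satisfies $\sqrt s\|v\|_2\le(\rho/2)\|v\|_1$ on its kernel.

Each block has $\mathrm{NSP}(s,\rho)$. Adding the inequalities (1) shows that $A$ has it too.

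Restricting a successful sketch of $A$ to the columns of one block gives a successful sketch of that block. Hence, for some constant $c'>0$,
$$l^*(A,k,\gamma)\ge c'\max\big\{km/s,\ \min\{m,e^{(\mathcal I-\varepsilon)k}\}\big\}.$$
The claim follows with $c=c'/2$. ∎

*Proof of Theorem 2.* Put $\rho_0=1-\varepsilon/16$ and choose $\rho\in(\rho_0,1)$. For a large power of two $N$, apply Lemmas 5 and 6(b) with
$$\gamma=1,\qquad k=\lceil16\log N\rceil,\qquad s=\Big\lfloor\frac{\varepsilon N}{4C_1\log N}\Big\rfloor.$$
The resulting matrix has $n\le N^2$ columns and $N\le m\le(1+\varepsilon/2)N$ rows. By (14),
$$l^*(A,k,1)\ge N(4\rho_0-3)^2\ge(1-\varepsilon/2)N\ge(1-\varepsilon)m.$$
Finally, $k\le\lceil16\log m\rceil$, and $l^*$ is nondecreasing in $k$. ∎

### D. Proof of Theorem 3

**Construction.** Index the $k$ columns of a matrix $\Theta$ by the nonzero elements $\zeta\in\mathbb F_{2^\nu}$. Index its $m$ rows by $p\in\mathbb F_{2^\nu}^d$, and put
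$$\Theta_{p,\zeta}=(-1)^{\operatorname{Tr}(p_1\zeta+p_2\zeta^3+\dots+p_d\zeta^{2d-1})}.$$
The rows form a dual BCH code. We use two classical facts [17].

- The entries of a uniformly random row are $2d$-wise independent uniform signs, by the BCH bound.
- Distinct rows have inner product at most $(2d-2)\sqrt{k+1}+1\le3d\sqrt k$ in absolute value, by the Carlitz–Uchiyama bound.

Put $\alpha=8/\rho$ and
$$A=\Big[\ \frac{\alpha\sqrt k}{m}\,\Theta\quad I_m\ \Big].$$

**Null space property.** Four-wise independence gives $\|\Theta x\|_2^2=m\|x\|_2^2$ and $\|\Theta x\|_4^4\le3m\|x\|_2^4$. By Hölder's inequality, $\|\Theta x\|_1\ge m\|x\|_2/\sqrt3$.

Every kernel vector has the form $v=(x,v'')$ with $v''=-(\alpha\sqrt k/m)\Theta x$. For $|T|\le\rho^2m/48$, these estimates give
$$\|x\|_1\le\frac{\sqrt3}{\alpha}\|v''\|_1\le\frac\rho4\|v''\|_1,\qquad\|v''_T\|_1\le\sqrt{\frac{3|T|}{m}}\,\|v''\|_1\le\frac\rho4\|v''\|_1.$$
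Hence $\|v_T\|_1\le(\rho/2)\|v\|_1$, as required.

**A scalar function.** Let $g\sim\mathcal N(0,1)$, and let $L_1,L_2,L_\infty$ refer to its law. Let $V\subset L_2$ be the orthogonal complement of the polynomials of degree at most $2d$.

The identity function lies in the $L_1$ closure of $V$. Otherwise, the Hahn–Banach theorem would give $f\in L_\infty$ that annihilates $V$ and has $\mathbb E[gf(g)]\ne0$. Such an $f$ is a bounded polynomial, hence constant, which is a contradiction. We may therefore write
$$t=\varphi(t)+\psi(t),\qquad\varphi\in V,\qquad\mathbb E|\psi(g)|\le\frac1{4\gamma\alpha}.$$
Put $H=\mathbb E\varphi(g)^2$. This constant depends only on $\rho$, $\gamma$, and $d$.

**Lower bound.** Draw $x\sim\mathcal N(0,I_k)$ and put $\mathbf t=\Theta x/\sqrt k$. Its entries are standard Gaussian variables whose pairwise correlations are at most $3d/\sqrt k$ in absolute value.

The Hermite expansion of $\varphi$ contains only degrees $2d+1$ and higher. Therefore, for $k\ge9d^2$, the matrix $\mathbb E[\varphi(\mathbf t)\varphi(\mathbf t)^{\mathrm T}]$ has diagonal entries $H$ and off-diagonal entries bounded in absolute value by $H(3d/\sqrt k)^{2d+1}$. Since $m(3d/\sqrt k)^{2d+1}\to0$, its operator norm is at most $2H$ for large $k$.

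Suppose that $S$ has $l$ rows and $SA$ has $\mathrm{NSP}(k,\gamma)$. Let $\Pi$ be the orthogonal projection onto $\operatorname{row}(S)$, so that $\mathbb E\|\Pi\varphi(\mathbf t)\|_2^2\le2Hl$. Define
$$v=\Big(x,\ -\frac{\alpha k}{m}\big(\psi(\mathbf t)+\Pi\varphi(\mathbf t)\big)\Big).$$
Then $Av=(\alpha k/m)(I-\Pi)\varphi(\mathbf t)$, and so $SAv=0$. Apply (1) to the first $k$ coordinates and take expectations:
$$k\sqrt{\frac2\pi}\le\gamma\alpha k\Big(\frac1{4\gamma\alpha}+\sqrt{\frac{2Hl}{m}}\Big).$$
Since $\sqrt{2/\pi}>3/4$, this gives $l\ge m/(8\gamma^2\alpha^2H)$. ∎
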